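# THE SHARP CONSTANT ONE HALF IN JACOBI'S CONDITION FOR QUADRATIC VERIFICATION FUNCTIONS OF SEVERAL VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiple integrals on a bounded smooth domain whose unknown takes values in a separable Hilbert space $X$. For smooth Lagrangians $\frac12\|\nabla x\|^2-U(t,x)$, a smooth extremal is certified by a quadratic solution of the Hamilton–Jacobi inequality whenever its second variation remains coercive after the Dirichlet term is halved. The constant $\frac12$ is sharp for two or more variables and $\dim X\ge2$, even if all null Lagrangians are admitted as certificates. For $\dim X<\infty$ and any smooth Hamiltonian with $H_{pp}>0$, one linear eigenvalue problem decides the existence of a verification function up to twice the ellipticity ratio. The construction also gives a theorem of Allegretto–Piepenbrink type, with the same sharp constant, for operator-valued distributional potentials on arbitrary open sets.

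## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded domain with smooth boundary and let $X$ be a real separable Hilbert space. Our subject is the problem

$$\text{(P)}\qquad \text{minimize } J(x):=\int_\Omega L(t,x(t),\nabla x(t))\,dt$$

over maps $x\in C^1(\bar\Omega;X)$ with prescribed boundary values. The Lagrangian is a Borel function on $\mathbb R^d\times X\times X^d$ with values in $\mathbb R\cup\{+\infty\}$, and

$$H(t,x,p):=\sup\{\langle p,v\rangle-L(t,x,v):v\in X^d\}.$$

The model case is

$$\text{(D)}\qquad L(t,x,v)=\tfrac12\|v\|^2-U(t,x).$$

For an extremal $\bar x$ of (D), put $V(t)=U_{xx}(t,\bar x(t))$ and

$$\nu:=\sup_{0\ne u\in C_c^\infty(\Omega;X)}\frac{\int\langle Vu,u\rangle}{\int\|\nabla u\|^2}.\tag{1.1}$$

The strengthened Jacobi condition is $\nu<1$.

For $d=1$, Zeidan [18] proved optimality by means of a quadratic function of the state that satisfies the Hamilton–Jacobi inequality. Galewska [6] constructed the corresponding function of the costate for arcs in a Hilbert space, and the dual method was carried to several variables in [7]. In these criteria the existence of the verifying function, in [6] of an operator-valued function $Q$, is a hypothesis. We ask when this hypothesis is fulfilled, and we work with functions of the state. For (D), the question is whether there are self-adjoint operators $Q_i(t)$ with

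$$\sum_i\partial_iQ_i+\sum_iQ_i^2+V\le0.\tag{1.2}$$

If $d=1$ or $\dim X=1$, Jacobi's condition suffices. In the scalar case $Q$ is the logarithmic gradient of a positive solution of Jacobi's equation, which exists by the Allegretto–Piepenbrink theorem. Jaye, Maz'ya and Verbitsky [10, Theorem 1.3] proved that (1.2) characterizes nonnegativity for all scalar distributions $V$.

When both dimensions exceed one, this construction breaks down. A matrix solution $Y$ of Jacobi's equation need not be invertible, and $(\partial_iY)Y^{-1}$ need not be self-adjoint. Weyl [17] embedded small pieces of an extremal in geodesic fields; see also [8]. Klötzler [11] studied the construction in the large through associated one-dimensional problems. Direct methods prove strong minimality for vector-valued maps [9], but they produce no verification function. More recently, pointwise certificates were shown to be exact for certain classes of problems [3], [5] and inexact in examples [5], [12]. The description of their reach is posed as an open challenge in [3].

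We prove for (D) that

$$\nu<\tfrac12\ \Longrightarrow\ \text{a quadratic verification function exists}\ \Longrightarrow\ \nu\le1,$$

and that $\frac12$ cannot be increased if $d\ge2$ and $\dim X\ge2$. Thus the loss in passing from Jacobi's condition to a pointwise certificate never exceeds a factor of two, whatever the domain and the dimensions. We know of no earlier bound of this kind.

The proof replaces Jacobi's equation by the linear equation

$$\Delta\Phi+V\Phi+\Phi V=-2I$$

for a self-adjoint matrix $\Phi$. This equation has a maximum principle even though $V$ has no sign structure. The solutions $Q_i$ of $\Phi Q_i+Q_i\Phi=\partial_i\Phi$ then satisfy (1.2).

Some ingredients are borrowed. The last equation defines, up to a factor, Helstrom's symmetric logarithmic derivative from quantum estimation. The constant was suggested by the Araki–Yamagami inequality [2]. Multivalued competitors were used against relaxations in [12], and Examples 1 and 2 rest on the mechanism of the magnetic Hardy inequality [13].

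For $\varepsilon>0$ let $T_\varepsilon:=\{(t,x):t\in\bar\Omega,\ \|x-\bar x(t)\|<\varepsilon\}$.

**Definition 1.** Let $\bar x$ be an extremal with costate $\bar p$. A smooth map $S:T_\varepsilon\to\mathbb R^d$ is a *verification function* for $\bar x$ if $S_x(t,\bar x(t))=\bar p(t)$ and

$$\operatorname{div}_tS(t,x)+H(t,x,S_x(t,x))\le0\quad\text{in }T_\varepsilon,\tag{1.3}$$

with equality on the graph of $\bar x$. It is *quadratic* if it has degree at most two in $x$. It is a *geodesic field* if equality holds throughout $T_\varepsilon$.

A smooth integrand $N(t,x,v)$ is a *null Lagrangian* if its Euler–Lagrange expression vanishes identically. We call $\bar x$ *calibrated* if there is such an $N$ with $N\le L$ near the points $(t,\bar x(t),\nabla\bar x(t))$ and $N=L$ at these points. A verification function gives the calibration $N=\operatorname{div}_tS+\langle S_x,v\rangle$. The fields of Carathéodory and Lepage give others.

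Section 2 states the results. Section 3 proves the positive ones, and Section 4 contains the examples that establish sharpness.

## 2. Main results

"Smooth" means $C^\infty$ in norm, and a function is smooth on $\bar\Omega$ if it is smooth on a neighbourhood of $\bar\Omega$. We write $\operatorname{Sym}(X)$ for the bounded self-adjoint operators. For a $d$-tuple of operators $Z$, put $Zu=(Z_1u,\dots,Z_du)$ and $\operatorname{div}Z=\sum\partial_iZ_i$.

Throughout, $a(t)$ is a smooth positive definite $d\times d$ matrix, $b=a^{-1}$, and $\|\xi\|_a^2=\sum a_{ij}\langle\xi_i,\xi_j\rangle$. For operator-valued test functions $\Phi$, norms and inner products are those of Hilbert and Schmidt.

Our first assumption describes the extremal.

**(A1)** The maps $\bar x,\bar p$ are smooth on $\bar\Omega$, the Hamiltonian is smooth near $\{(t,\bar x(t),\bar p(t)):t\in\bar\Omega\}$, and on $\bar\Omega$

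$$\nabla\bar x=H_p,\qquad \operatorname{div}\bar p=-H_x,\qquad L(t,\bar x,\nabla\bar x)=\langle\bar p,\nabla\bar x\rangle-H.$$

Along the extremal put $B=H_{pp}$, $K=H_{px}$ and

$$h(u,\pi):=\langle B\pi,\pi\rangle+2\langle\pi,Ku\rangle+\langle H_{xx}u,u\rangle .$$

**(A2)** There are smooth $P_1,\dots,P_d$ with values in $\operatorname{Sym}(X)$ such that the components $C_i$ of $C:=-(BP+K)$ are skew-adjoint near $\bar\Omega$.

**Remark 1.** If $B$ is the scalar matrix $b$, then (A2) holds with $P_i=-\frac12\sum_ja_{ij}(K_j+K_j^*)$. It also holds whenever $\dim X<\infty$ and $B>0$. Indeed, the linear map sending $P\in\operatorname{Sym}(X)^d$ to the symmetric parts of the components of $BP$ is then positive definite for the Hilbert–Schmidt product, hence invertible.

Define $V(t)\in\operatorname{Sym}(X)$ and covariant derivatives by

$$\langle Vu,u\rangle=\langle(\operatorname{div}P)u,u\rangle+h(u,Pu),$$

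$$D_iu=\partial_iu+C_iu,\qquad D_i\Phi=\partial_i\Phi+C_i\Phi-\Phi C_i .$$

When $B$ is invertible, the second variation is $\int\big(\langle B^{-1}Du,Du\rangle-\langle Vu,u\rangle\big)$. Our criterion involves the number

$$\mu:=\sup_\Phi\frac{\int_\Omega\operatorname{tr}(\Phi V\Phi)}{\int_\Omega\|D\Phi\|_a^2},$$

where $\Phi\neq0$ is smooth and compactly supported in $\Omega$, with values in the self-adjoint Hilbert–Schmidt operators.

**Theorem 1.** *Assume (A1) and (A2).*

*(i) Suppose that $\langle B\pi,\pi\rangle\le\|\pi\|_b^2$ on $\bar\Omega$ and $\mu<\frac12$. Then $\bar x$ has a quadratic verification function and lies in a geodesic field. Moreover, there are $c,\varepsilon>0$ such that*

$$J(x)\ge J(\bar x)+c\int\|x-\bar x\|^2$$

*for all $x$ lying in $T_\varepsilon$ and equal to $\bar x$ on $\partial\Omega$.*

*(ii) Suppose that $\langle B\pi,\pi\rangle\ge\kappa^{-1}\|\pi\|_b^2$ on $\bar\Omega$ for some $\kappa>0$. If $\bar x$ has a verification function, quadratic or not, then $\mu\le\kappa$.*

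By Remark 1, both parts apply to every finite-dimensional problem satisfying (A1) with $H_{pp}>0$. One can take $b$ to be the largest eigenvalue of $H_{pp}$ along the extremal and $\kappa$ the ratio of the largest to the smallest. For (D), the ordinary second variation is enough.

**Corollary 1.** *Let $U$ be smooth and let $\bar x$ be a smooth extremal of (D) on $\bar\Omega$. If $\nu<\frac12$, the conclusions of Theorem 1(i) hold. If $\bar x$ has a verification function, then $\nu\le1$.*

The next result needs no regularity. Let $\Omega$ be any open set. An *operator-valued distribution* is a linear map $V:C_c^\infty(\Omega)\to\operatorname{Sym}(X)$ all of whose matrix entries are distributions. A *test map* is a finite sum $u=\sum\varphi_ke_k$ with $\varphi_k\in C_c^\infty(\Omega)$ and $e_k\in X$. We put

$$V[u]=\sum_{k,l}\langle V(\varphi_k\varphi_l)e_k,e_l\rangle,$$

which equals $\int\langle Vu,u\rangle$ when $V$ is a continuous function.

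A *weak solution* of (1.2) is a $d$-tuple of continuous linear maps $Q_i:X\to L^2_{\rm loc}(\Omega;X)$ such that $\langle Q_ie,f\rangle=\langle e,Q_if\rangle$ a.e. for all $e,f$, and

$$V[u]\le\int\big(2\langle Qu,\nabla u\rangle-\|Qu\|^2\big)\tag{2.1}$$

for all test maps. Here $Qu=\sum\varphi_kQe_k$. Equivalently, $\int\|\nabla u\|^2-V[u]\ge\int\|\nabla u-Qu\|^2$.

**Theorem 2.** *Let $V$ be an operator-valued distribution on an open set $\Omega\subset\mathbb R^d$. If $V[u]\le\frac12\int\|\nabla u\|^2$ for all test maps, then (1.2) has a weak solution. If (1.2) has a weak solution, then $V[u]\le\int\|\nabla u\|^2$ for all test maps.*

**Theorem 3.** *Let $d\ge2$ and $\dim X\ge2$, and let $\Omega$ be a nonempty open set.*

*(i) For every $\theta>\frac12$ there is $V\in C_c^\infty(\Omega;\operatorname{Sym}(X))$ with $\nu\le\theta$ such that (1.2) has no weak solution, and the extremal $\bar x=0$ of (D) with $U=\frac12\langle Vx,x\rangle$ is not calibrated.*

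*(ii) For every $\theta>0$ there is a potential $U$, homogeneous of degree two in $x$ and with $U_x$ Lipschitz, such that $\int2U(t,u)\le\theta\int\|\nabla u\|^2$ for all $u\in C_c^\infty(\Omega;X)$, and $\bar x=0$ is not calibrated.*

So $\frac12$ is sharp in Theorems 1 and 2 and in Corollary 1. By (ii), no positive constant works for Hamiltonians that merely have a Lipschitz gradient.

We record three applications. The first reduces form boundedness to trace inequalities for nonnegative potentials. It is an operator-valued counterpart of the scalar theorem of Maz'ya and Verbitsky [14], except that it retains a nonnegative remainder $W$.

**Corollary 2.** *Let $V$ be an operator-valued distribution with $|V[u]|\le\frac12\int\|\nabla u\|^2$ for all test maps. Then $V=-\operatorname{div}Q-W$, where $Q$ is a weak solution of (1.2) and*

$$\int\|Qu\|^2\le W[u]\le5\int\|\nabla u\|^2 .$$

*Conversely, such a representation implies $|V[u]|\le10\int\|\nabla u\|^2$.*

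The usual diamagnetic inequality for systems replaces $V$ by an extreme eigenvalue; see [1, Theorem 3.1]. The following one keeps the whole potential.

**Corollary 3.** *Let $X$ be complex, let $V$ be a continuous function on an open set $\Omega$ with bounded Hermitian values, and let $\mathcal A\in L^2_{\rm loc}(\Omega;\mathbb R^d)$. Then, over test maps with $\int\|u\|^2=1$,*

$$\inf\int\big(\|\nabla u+\mathrm i\mathcal Au\|^2-\langle Vu,u\rangle\big)\ \ge\ \inf\int\big(\tfrac12\|\nabla u\|^2-\langle Vu,u\rangle\big).$$

*The constant $\frac12$ is sharp if $d\ge2$ and $\dim_{\mathbb C}X\ge2$.*

**Corollary 4.** *Let $\Sigma$ be a closed oriented embedded minimal submanifold, of any codimension, in a Riemannian manifold. Write its second variation as $\int(\|Du\|^2-\langle Vu,u\rangle)$, where $D$ is the normal connection. Suppose that*

$$\int\operatorname{tr}(\Phi V\Phi)<\tfrac12\int\|D\Phi\|^2$$

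*for every nonzero smooth field $\Phi$ of symmetric endomorphisms of the normal bundle. Then $\Sigma$ is calibrated by a smooth closed form of comass one on a tubular neighbourhood.*

The pointwise condition $V<0$, which is the strong stability of [16], is a special case of this hypothesis.

## 3. Proofs of main results

In the first two propositions, $a$, the skew-adjoint $C_i$ and the self-adjoint $V$ are arbitrary smooth data. For smooth self-adjoint $Z_1,\dots,Z_d$ put

$$\mathcal R(Z):=\sum_iD_iZ_i+\sum_{i,j}b_{ij}Z_iZ_j+V .$$

For $u\in X$ and $\xi\in X^d$ put

$$q(t,u,\xi):=\|\xi+Cu\|_a^2-\langle Vu,u\rangle,\qquad N_Z(t,u,\xi):=\langle(\operatorname{div}Z)u,u\rangle+2\langle Zu,\xi\rangle .$$

Since $\langle(C_iZ_i-Z_iC_i)u,u\rangle=-2\langle Z_iu,C_iu\rangle$, completing the square gives

$$q-N_Z=\|\xi+Cu-bZu\|_a^2-\langle\mathcal R(Z)u,u\rangle .\tag{3.1}$$

The operators $D_i$ obey the Leibniz rule, and $\partial_i\|\Phi\|^2=2\langle\Phi,D_i\Phi\rangle$. Multiplying this identity by $t_i$ and integrating gives Poincaré's inequality $\int\|\Phi\|^2\le c\int\|D\Phi\|_a^2$ for compactly supported $\Phi$ on a bounded set. Hence $\mu<\frac12$ implies, for some $\varepsilon_0>0$,

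$$\int_\Omega\big(\tfrac12\|D\Phi\|_a^2-\operatorname{tr}(\Phi V\Phi)\big)\ge\varepsilon_0\int_\Omega\big(\|\Phi\|^2+\|\nabla\Phi\|^2\big).\tag{3.2}$$

The next proposition is the core of the paper.

**Proposition 1.** *Let $\dim X<\infty$ and let $G$ be a bounded open set with smooth boundary. Suppose that for some $\varepsilon>0$*

$$\int_G\big(\tfrac12\|D\Phi\|_a^2-\operatorname{tr}(\Phi V\Phi)\big)\ge\varepsilon\int_G\|\Phi\|^2\quad\text{for all }\Phi\in C_c^\infty(G;\operatorname{Sym}(X)).\tag{3.3}$$

*Then there is $Z$, smooth up to $\partial G$, with $\mathcal R(Z)<0$ on $\bar G$.*

*Proof.* Write $\Phi\circ Y=\Phi Y+Y\Phi$ and $\mathcal L\Phi=\sum D_i(a_{ij}D_j\Phi)$. For $s\in[0,1]$ let $V_s=sV-(1-s)I$, and consider the Dirichlet problem

$$\mathcal L\Phi+\Phi\circ V_s=-2I\ \text{ in }G,\qquad\Phi=I\ \text{ on }\partial G,\tag{3.4}$$

for $\Phi$ with values in $\operatorname{Sym}(X)$. Its quadratic form is $\int(\|D\Phi\|_a^2-2\operatorname{tr}(\Phi V_s\Phi))$. This form is coercive on $H_0^1$ for $s=0$. It is coercive for $s=1$ by (3.3) and Gårding's inequality, and therefore for all $s$.

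The Lax–Milgram lemma and elliptic regularity give a unique solution $\Phi_s$. It is smooth up to the boundary and depends continuously on $s$ in the uniform norm. Clearly $\Phi_0=I$.

We claim that $\Phi_s>0$ on $\bar G$ for all $s$. Otherwise take the first $s$ for which this fails, and write $\Phi=\Phi_s$. Then $\Phi\ge0$, and $\Phi(t_0)e_0=0$ for some interior point $t_0$ and some unit vector $e_0$. Choose a smooth $e(t)$ with $e(t_0)=e_0$ and $De(t_0)=0$. The function $f=\langle\Phi e,e\rangle$ has a minimum at $t_0$, so

$$\sum\partial_i(a_{ij}\partial_jf)(t_0)\ge0.$$

Expand the left side by the Leibniz rule. Every term other than $\langle(\mathcal L\Phi)e,e\rangle$ contains $De$ or $\Phi e$ as a factor, and so vanishes at $t_0$. By (3.4), the left side therefore equals

$$-2-2\langle V_se_0,\Phi(t_0)e_0\rangle=-2.$$

This contradiction proves the claim.

Now let $\Phi=\Phi_1$. Since $\Phi>0$, the map $Y\mapsto\Phi\circ Y$ is invertible on $\operatorname{Sym}(X)$. Define smooth self-adjoint $R_j$ and $Z_i$ by

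$$\Phi\circ R_j=D_j\Phi,\qquad Z_i=\sum_ja_{ij}R_j .$$

Then $\sum R_iZ_i=\sum Z_iR_i=\sum b_{ij}Z_iZ_j$. Consequently

$$\begin{aligned}\mathcal L\Phi&=\sum_iD_i(\Phi\circ Z_i)=\Phi\circ\sum_iD_iZ_i+\sum_i(\Phi\circ R_i)\circ Z_i\\&=\Phi\circ\Big(\sum_iD_iZ_i+\sum_{i,j}b_{ij}Z_iZ_j\Big)+2\sum_{i,j}a_{ij}R_i\Phi R_j .\end{aligned}$$

The last sum is nonnegative because $a>0$ and $\Phi>0$. Thus (3.4) gives

$$\Phi\circ\mathcal R(Z)\le-2I .$$

If $e$ is a unit eigenvector of $\mathcal R(Z)$ with eigenvalue $\lambda$, then $2\lambda\langle\Phi e,e\rangle\le-2$. Hence $\lambda<0$. ∎

We have no bound for $\Phi$ that is independent of $\dim X$. To reach infinite dimensions we estimate $Z$ directly from the inequality that it satisfies.

**Proposition 2.** *Let $X$ be any separable Hilbert space and let $\mu<\frac12$. Then there are $\varepsilon>0$ and $Z\in\operatorname{Sym}(X)^d$, smooth on $\bar\Omega$, with $\mathcal R(Z)\le-\varepsilon I$ on $\bar\Omega$.*

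*Proof.* *Step 1: perturbation.* Let $F_\tau$ be the flow of a smooth compactly supported vector field equal to the outer normal on $\partial\Omega$. For small $\tau>0$, the set $G=F_\tau(\Omega)$ contains $\bar\Omega$. Pulling back by $F_\tau$ changes the coefficients in (3.2) by $O(\tau)$ in norm. Replacing $a,V$ by

$$a'=(1-\sigma)a,\qquad V'=V+\sigma I$$

changes them by $O(\sigma)$. So we can fix $\tau,\sigma>0$ such that (3.3) holds on $G$ for the data $a',C,V'$ and all Hilbert–Schmidt test functions.

Let $q'$ be the form associated with these data. Since $q-q'=\sigma(\|\xi+Cu\|_a^2+\|u\|^2)$, there are $\varepsilon,M>0$ such that on $\bar G$

$$q'\le q-2\varepsilon(\|u\|^2+\|\xi\|^2),\qquad q'\le M(\|u\|^2+\|\xi\|^2).\tag{3.5}$$

*Step 2: compression.* Let $X_n$ be increasing finite-dimensional subspaces with dense union. Let $\Pi=\Pi_n$ be the orthogonal projection onto $X_n$, and $\Pi^\perp=I-\Pi$. The restriction of $q'$ to $X_n\times X_n^d$ is the form associated with the data

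$$a',\qquad C_i^n=\Pi C_i\Pi,\qquad\langle V^nu,u\rangle=\langle V'u,u\rangle-\|\Pi^\perp Cu\|_{a'}^2 .$$

If $\Phi=\Pi\Phi\Pi$ is self-adjoint, then

$$D_i\Phi=D_i^n\Phi+\Pi^\perp C_i\Phi+(\Pi^\perp C_i\Phi)^*,$$

and the three terms lie in orthogonal blocks. Therefore

$$\tfrac12\|D\Phi\|_{a'}^2-\operatorname{tr}(\Phi V'\Phi)=\tfrac12\|D^n\Phi\|_{a'}^2-\operatorname{tr}(\Phi V^n\Phi).$$

So Proposition 1 applies on $X_n$. By (3.1) it gives $Z^n$ with

$$N_{Z^n}\le q'\quad\text{on }G\times X_n\times X_n^d .\tag{3.6}$$

We extend $Z^n$ by zero on $X_n^\perp$.

*Step 3: a uniform bound.* Let $e\in X_n$ be a unit vector and let $\varphi\in C_c^\infty(G)$. In (3.6) take

$$u=\varphi e,\qquad\xi=(\nabla\varphi)e+(2M)^{-1}\varphi Z^ne.$$

The left side becomes $\operatorname{div}(\varphi^2\langle Z^ne,e\rangle)+M^{-1}\varphi^2\|Z^ne\|^2$. By (3.5), the right side is at most $M(\varphi^2+2|\nabla\varphi|^2)+(2M)^{-1}\varphi^2\|Z^ne\|^2$. Integration gives

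$$\int\varphi^2\|Z^ne\|^2\le2M^2\int(\varphi^2+2|\nabla\varphi|^2).\tag{3.7}$$

*Step 4: mollification.* Choose an open set $G'\supset\bar\Omega$ and $\delta>0$ such that the closed $\delta$-neighbourhood of $G'$ lies in $G$. Decrease $\delta$ so that

$$|q'(t,u,\xi)-q'(s,u,\xi)|\le\varepsilon(\|u\|^2+\|\xi\|^2)\quad\text{for }|t-s|\le\delta.$$

Let $\rho\ge0$ be a mollifier supported in the ball of radius $\delta$, and put $\tilde Z^n=\rho*Z^n$. The expression $N_Z$ is linear in $Z$ with constant coefficients. So (3.5) and (3.6) give

$$N_{\tilde Z^n}\le q-\varepsilon(\|u\|^2+\|\xi\|^2)\quad\text{on }G'\times X_n\times X_n^d .\tag{3.8}$$

By (3.7) and the Cauchy–Schwarz inequality, each derivative of $\tilde Z^n$ is bounded on $G'$ in operator norm, uniformly in $n$. Along a subsequence, all matrix entries therefore converge locally uniformly, together with all their derivatives. The limit $Z$ is self-adjoint, and its weak derivatives of all orders are bounded in norm. By Taylor's formula, $Z$ is smooth in norm.

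Inequality (3.8) passes to $Z$, first for vectors in $\bigcup X_n$ and then for all vectors. Taking $\xi=bZu-Cu$ in (3.1) gives $\mathcal R(Z)\le-\varepsilon I$. ∎

*Proof of Theorem 1.* If $Q=P+Z$, the definitions of $C$ and $V$ give

$$\langle(\operatorname{div}Q)u,u\rangle+h(u,Qu)=\Big\langle\sum_iD_iZ_i\,u,u\Big\rangle+\langle BZu,Zu\rangle+\langle Vu,u\rangle .\tag{3.9}$$

*(i) The quadratic function.* Take $Z$ from Proposition 2. By the bound on $B$, the right side of (3.9) is at most $-\varepsilon\|u\|^2$. Choose a smooth vector field $s$ with $\operatorname{div}s=L(t,\bar x,\nabla\bar x)$ on $\bar\Omega$. With $y=x-\bar x(t)$, set

$$S^i(t,x):=s^i(t)+\langle\bar p_i(t),y\rangle+\tfrac12\langle Q_i(t)y,y\rangle .$$

The third derivatives of $H$ are bounded near the compact set in (A1). In Taylor's formula, (A1) cancels the terms of order zero and one, and we obtain

$$\operatorname{div}_tS+H(t,x,S_x)=\tfrac12\big[\langle(\operatorname{div}Q)y,y\rangle+h(y,Qy)\big]+O(\|y\|^3)\le-\tfrac\varepsilon4\|y\|^2$$

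in a thin tube. Thus $S$ is a verification function. For $x$ lying in this tube,

$$L(t,x,\nabla x)\ge\operatorname{div}\big[S(t,x(t))\big]+\tfrac\varepsilon4\|x-\bar x\|^2,$$

with equality for $x=\bar x$. The divergence theorem gives the estimate for $J$.

*The geodesic field.* As in the classical local construction, we correct one component of $S$. The map $S+(w(t,y),0,\dots,0)$ solves (1.3) with equality exactly when $\partial_1w+E(t,y,w_y)=0$, where

$$E(t,y,\eta):=\operatorname{div}_tS(t,\bar x+y)+H\big(t,\bar x+y,S_x+(\eta,0,\dots,0)\big)-\langle\eta,\partial_1\bar x\rangle .$$

For $t\in\bar\Omega$, the function $E$ and its first derivatives in $(y,\eta)$ vanish at $(0,0)$. For $t$ near $\bar\Omega$, we have $E_{yy}\le0$ at $(0,0)$ by the strict inequality above, and $E_{\eta\eta}\ge0$ by convexity of $H$ in $p$.

Subtract from $E$ its first-order Taylor polynomial at $(0,0)$. Multiply the result by a cutoff $\chi(t)\ge0$ that is supported in this neighbourhood and equals $1$ on $\bar\Omega$. We get a function $\tilde E$, defined for all $t$ and small $y,\eta$, that coincides with $E$ for $t\in\bar\Omega$. Its expansion at $(0,0)$ begins with

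$$\tfrac12\langle\beta\eta,\eta\rangle+\langle\eta,Ay\rangle-\tfrac12\langle\Gamma y,y\rangle,\qquad\beta(t)\ge0,\quad\Gamma(t)\ge0 .$$

Take a cube containing $\bar\Omega$ in its interior. Solve $y'=\tilde E_\eta$, $\eta'=-\tilde E_y$ in the variable $t_1$, starting from $(z,0)$ on the initial face. For $z=0$ the solution is zero. The Riccati equation of the linearized system is

$$\Theta'=\Gamma-A^*\Theta-\Theta A-\Theta\beta\Theta,\qquad\Theta=0\ \text{ initially}.$$

Write it as $\Theta'=\Gamma-\hat A^*\Theta-\Theta\hat A$ with $\hat A=A+\frac12\beta\Theta$. Variation of constants shows that $\Theta\ge0$. It also shows that $\Theta$ is bounded above by the solution of the equation with the quadratic term removed. Hence $\Theta$ exists on the whole cube.

It follows that $Y=\partial y/\partial z|_{z=0}$ solves $Y'=(A+\beta\Theta)Y$ with initial value $I$, so $Y$ is invertible. By the inverse function theorem and compactness of the cube, $z$ is a smooth function of $(t,y)$ for small $y$.

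Define $w=\int(\langle\eta,y'\rangle-\tilde E)\,dt_1$ along the characteristics. Differentiation in $z$ gives $w_y=\eta$, and then $\partial_1w+\tilde E=0$. Also $w_y(t,0)=0$. This yields the field.

*(ii)* Let $S$ be a verification function, and put $Q_i(t)=S^i_{xx}(t,\bar x(t))$. The left side of (1.3) has a maximum in $x$ at $\bar x(t)$. Differentiate it twice in $x$ and use $H_p=\nabla\bar x$. This shows that the left side of (3.9) is nonpositive. With $Z=Q-P$ we get

$$\langle Vu,u\rangle\le-\Big\langle\sum_iD_iZ_i\,u,u\Big\rangle-\kappa^{-1}\|Zu\|_b^2 .\tag{3.10}$$

Put $u=\Phi e_k$, sum over an orthonormal basis $(e_k)$, and integrate by parts:

$$\int\operatorname{tr}(\Phi V\Phi)\le\int\big(2\langle Z\Phi,D\Phi\rangle-\kappa^{-1}\|Z\Phi\|_b^2\big)\le\kappa\int\|D\Phi\|_a^2 .\qquad∎$$

*Proof of Corollary 1.* Here $a=I$, $P=C=0$ and $\kappa=1$. Applying (1.1) to each column $\Phi e_k$ and summing gives $\mu\le\nu$, so Theorem 1(i) applies. Conversely, integrating (3.10) for $u\in C_c^\infty(\Omega;X)$ gives $\nu\le1$. ∎

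*Proof of Theorem 2.* The second assertion is immediate from (2.1). For the first, we mollify and exhaust the domain as in the scalar case [10].

Let $G_n\Subset\Omega$ be smooth open sets increasing to $\Omega$. Let $\rho_n\ge0$ be even mollifiers whose radii tend to zero and are smaller than $\operatorname{dist}(G_n,\partial\Omega)$. With $X_n$ and $\Pi_n$ as before, put

$$V_n=(1-\tfrac1n)\,\Pi_n(\rho_n*V)\Pi_n.$$

Averaging the hypothesis over translates of $u\in C_c^\infty(G_n;X_n)$ gives

$$\int\langle V_nu,u\rangle\le\tfrac12(1-\tfrac1n)\int\|\nabla u\|^2 .$$

Applied to the columns of $\Phi$, together with Poincaré's inequality, this yields (3.3) with $a=I$ and $C=0$. By Proposition 1 and integration by parts, there is a smooth $Q^n$ satisfying (2.1) for $V_n$ and all such $u$.

Take $u=\varphi e$ with $e\in X_n$ a unit vector. Young's inequality gives

$$\int\varphi^2\|Q^ne\|^2\le4\int|\nabla\varphi|^2+2\|V(\rho_n*\varphi^2)\| .$$

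The operators $V(\rho_n*\varphi^2)$ converge in the weak operator topology, so their norms are bounded. A diagonal argument gives a subsequence along which $Q^n\Pi_ne$ converges weakly in $L^2_{\rm loc}$ for every $e\in X$. The limit $Q$ is linear, continuous and symmetric.

For test maps with values in some $X_m$, inequality (2.1) passes to the limit by weak lower semicontinuity of $\int\|Q^nu\|^2$. It extends to all test maps by continuity in the vectors $e_k$. ∎

*Proof of Corollary 2.* Take $Q$ from Theorem 2 and put $W=-\operatorname{div}Q-V$. By (2.1),

$$W[u]=2\int\langle Qu,\nabla u\rangle-V[u]\ge\int\|Qu\|^2.$$

Normalize $\int\|\nabla u\|^2=1$ and put $m^2=\int\|Qu\|^2$. Then $m^2\le W[u]\le2m+\frac12$. Hence $m\le1+\sqrt{3/2}$ and $W[u]<5$. Conversely, the representation gives $|V[u]|\le2\sqrt5+5<10$. ∎

*Proof of Corollary 3.* We may assume that the right-hand infimum $\lambda$ is finite. Regard $X$ as a real Hilbert space and apply Theorem 2 to $V+\lambda I$. Add the inequalities (2.1) for $u$ and $\mathrm iu$.

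The sum $\langle Qu,\nabla u\rangle+\langle Q(\mathrm iu),\mathrm i\nabla u\rangle$ does not change when $\nabla u$ is replaced by $\nabla u+\mathrm i\mathcal Au$, because $\langle Q_ju,\mathrm iu\rangle=\langle Q_j(\mathrm iu),u\rangle$. Completing both squares gives

$$(V+\lambda I)[u]\le\int\|\nabla u+\mathrm i\mathcal Au\|^2.$$

Sharpness is shown in Example 1. ∎

*Proof of Corollary 4.* The lowest eigenvalue of the form in (3.3) is attained on $\Sigma$, so it is positive. The proof of Proposition 1 is intrinsic. It applies to the normal bundle, with $\mathcal L$ the connection Laplacian and no boundary condition. It gives a vector field $Z$ on $\Sigma$, with values in the symmetric endomorphisms, such that $\mathcal R(Z)<0$. By (3.1) and compactness,

$$q-N_Z\ge\varepsilon(\|u\|^2+\|\xi\|^2).$$

Identify a tube around $\Sigma$ with a disc bundle $\pi$ by the normal exponential map. At a normal vector $y$, let $\omega_0$ be the pullback by $\pi$ of the contraction of $\mathrm{vol}_\Sigma$ with the vector $\frac12\langle Zy,y\rangle$. Put $\omega=\pi^*\mathrm{vol}_\Sigma+d\omega_0$. This form is closed.

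On the graph of a local section $u$, the form $\omega$ has density $1+\frac12N_Z(t,u,Du)$. By the pointwise second variation formula for normal geodesic variations [15], the area density of this graph is

$$1+\tfrac12\big(\|Du\|^2-\langle Vu,u\rangle\big)+O\big(\|u\|^3+\|Du\|^3\big).$$

Hence $\omega\le1$ on all oriented planes close to the tangent planes of $\Sigma$, with equality on the tangent planes.

At points of $\Sigma$ we have $\omega=\pi^*\mathrm{vol}_\Sigma$, which is less than $1$ on every other oriented plane. By compactness, $\omega<1$ on all the remaining planes in a thinner tube. ∎

## 4. Examples

The first example proves Theorem 3. The second explains why Theorem 1 is stated in terms of $\mu$.

**Example 1.** It suffices to take $X=\mathbb R^2$. In a larger space, compose $U$ with the projection onto a plane. Assume that $0\in\Omega$, and write

$$t=(r\cos\varphi,r\sin\varphi,t''),\qquad x=\|x\|(\cos\alpha,\sin\alpha).$$

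For an integer $k\ge1$ set

$$g(\varphi,x):=\|x\|^2\sin^2(k\alpha-\varphi/2).$$

This function is $2\pi$-periodic in $\varphi$, homogeneous of degree two in $x$, and has a Lipschitz gradient. For $k=1$ it is a quadratic form in $x$.

We claim that for every $\lambda<\frac14(1+k^{-2})$ there is $M$ such that

$$\int_0^{2\pi}\big(\|u'\|^2+Mg(\varphi,u)\big)\,d\varphi\ge\lambda\int_0^{2\pi}\|u\|^2d\varphi\tag{4.1}$$

for all periodic $u\in H^1$. Otherwise normalized counterexamples, as $M\to\infty$, have a subsequence converging uniformly and weakly in $H^1$. Its limit $u$ satisfies

$$\int\|u\|^2=1,\qquad\int\|u'\|^2\le\lambda,\qquad g(\varphi,u(\varphi))\equiv0.$$

Where $u\ne0$, the quantity $2k\alpha-\varphi$ is locally constant. Thus $u$ has a zero, since otherwise its winding number would be $1/(2k)$. Moreover, $\|u'\|^2=(\|u\|')^2+\|u\|^2/(4k^2)$ a.e. Wirtinger's inequality on an interval of length $2\pi$ now gives $\int\|u'\|^2\ge\frac14(1+k^{-2})$. This contradiction proves (4.1).

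Let $\theta>1/(1+k^2)$. We can choose $\lambda$ as above so that $\gamma:=\theta\lambda-1/(4k^2)>0$. There is a function $\psi(r,t'')\in C_c^\infty(\Omega\setminus\{r=0\})$ with

$$\int\big(|\nabla\psi|^2-\gamma r^{-2}\psi^2\big)<0.\tag{4.2}$$

Indeed, take $\psi=f(\ell+\log r)\zeta(t'')$, where $\int f'^2<\gamma\int f^2$ and $\zeta$ has small support. As $\ell\to\infty$, the contribution of $\nabla\zeta$ tends to zero and the rest of the integral is a negative constant.

Choose $\chi(r,t'')\in C_c^\infty(\Omega\setminus\{r=0\})$ with $0\le\chi\le1$ and $\chi=1$ on the support of $\psi$. Define

$$U(t,x):=\frac{\theta\chi}{2r^2}\big(\lambda\|x\|^2-Mg(\varphi,x)\big).$$

Applying (4.1) on each circle gives $\int2U(t,u)\le\theta\int\|\nabla u\|^2$ for all $u\in C_c^\infty(\Omega;X)$.

Now consider the $2k$-valued map with branches

$$u_j=\psi\,(\cos\alpha_j,\sin\alpha_j),\qquad\alpha_j=\frac{\varphi+2\pi j}{2k},\qquad j=0,\dots,2k-1 .$$

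One turn around the axis permutes the branches, and $g$ vanishes on each of them. Hence

$$2L(t,u_j,\nabla u_j)=|\nabla\psi|^2-\gamma r^{-2}\psi^2,$$

which has negative integral by (4.2).

Suppose that a null Lagrangian $N$ calibrates $\bar x=0$. For small $s$ put

$$I(s)=\int\sum_jN(t,su_j,s\nabla u_j).$$

Then $I(0)=0$. Since the Euler–Lagrange expression of $N$ vanishes,

$$I'(s)=\int\operatorname{div}\sum_j\langle N_v(t,su_j,s\nabla u_j),u_j\rangle .$$

This is zero, because the sum is a single-valued vector field with compact support. So $I\equiv0$. But $N\le L$ and homogeneity give $I(s)<0$ for small $s\neq0$. Thus $\bar x$ is not calibrated. Taking $k$ large proves Theorem 3(ii).

For $k=1$ we have $U=\frac12\langle Vx,x\rangle$ with $V$ smooth, and every $\theta>\frac12$ is allowed. Suppose that (1.2) has a weak solution $Q$. Choose smooth functions $\chi_m$ with $\sum\chi_m^2=1$ near the support of $\psi$, each supported in a sector on which the branch $u_0$ is single-valued. Add the inequalities (2.1) for the test maps $\chi_mu_0$.

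The terms containing $\nabla\chi_m$ cancel. The remaining terms do not depend on the sign of the branch. We obtain $\int\langle Vu_0,u_0\rangle\le\int\|\nabla u_0\|^2$, contrary to (4.2). This proves Theorem 3(i).

Finally, complexify $V$. The map $u=e^{\mathrm i\varphi/2}u_0$ is single-valued. If $\mathcal A=-\frac12\nabla\varphi$ on its support, then $\|\nabla u+\mathrm i\mathcal Au\|=\|\nabla u_0\|$. So the left side in Corollary 3 is negative, while the right side, with $\theta$ in place of $\frac12$, is nonnegative. This proves the sharpness asserted there.

**Remark 2.** For $k=1$ and $\theta<1$, the functional in Example 1 is a strictly convex quadratic functional with smooth coefficients. Its unique minimizer is nevertheless not calibrated. Together with Theorem 2, this shows the following about the inequality $\int\|\nabla u\|^2\ge\Lambda\int\langle Vu,u\rangle$. Pointwise certificates always prove it with at least half of the optimal $\Lambda$, and for $d\ge2$, $\dim X\ge2$ no larger fraction can be guaranteed.

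**Example 2.** Let $\Omega=\{1<r<R\}\subset\mathbb R^2$ and $X=\mathbb R^2$. Let $\mathsf J$ be the rotation by a right angle, put $C_i=\frac12(\partial_i\varphi)\mathsf J$, and take

$$L=\tfrac12\|v+Cx\|^2-\frac{c\|x\|^2}{2r^2},\qquad c>0,\qquad\bar x=0.$$

Then $B=I$, $P=0$ and $V=cr^{-2}I$. Fourier expansion in $\varphi$ gives $\int\|Du\|^2\ge\frac14\int r^{-2}\|u\|^2$. Hence

$$\int\langle Vu,u\rangle\le4c\int\|Du\|^2$$

for every $R$. On the other hand, the test functions $\Phi=\psi(r)I$ give $\mu\ge c(\log R)^2/\pi^2$.

For any $c>0$ and large $R$, Theorem 1(ii) therefore excludes a verification function. When $C\ne0$, no fixed margin in the ordinary Jacobi condition can replace the condition on $\mu$.

## References

[1] D. Addona, V. Leone, L. Lorenzi, E. M. Ouhabaz and A. Rhandi, *Maximal inequalities and Riesz transforms for vector-valued magnetic Schrödinger operators*, arXiv:2605.19438.

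[2] H. Araki and S. Yamagami, *An inequality for Hilbert–Schmidt norm*, Comm. Math. Phys. 81 (1981), 89–96.

[3] A. Chernyavsky, J. J. Bramburger, G. Fantuzzi and D. Goluskin, *Convex relaxations of integral variational problems: pointwise dual relaxation and sum-of-squares optimization*, SIAM J. Optim. 33 (2023); arXiv:2110.03079.

[4] C. W. Helstrom, *Quantum Detection and Estimation Theory*, Academic Press, New York, 1976.

[5] G. Fantuzzi and I. Tobasco, *Sharpness and non-sharpness of occupation measure bounds for integral variational problems*, arXiv:2207.13570.

[6] E. Galewska, *A general statement of dual first-order sufficient optimality conditions for the generalized problem of Bolza*, Demonstratio Math. 36 (2003), no. 3.

[7] E. Galewska and A. Nowakowski, *Multidimensional dual dynamic programming*, J. Optim. Theory Appl. 124 (2005), 175–186.

[8] M. Giaquinta and S. Hildebrandt, *Calculus of Variations I, II*, Springer, Berlin, 1996.

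[9] Y. Grabovsky and T. Mengesha, *Sufficient conditions for strong local minima: the case of $C^1$ extremals*, Trans. Amer. Math. Soc. 361 (2009), 1495–1541.

[10] B. J. Jaye, V. G. Maz'ya and I. E. Verbitsky, *Existence and regularity of positive solutions to elliptic equations of Schrödinger type*, J. Anal. Math. 118 (2012), 577–621; arXiv:1103.0698.

[11] R. Klötzler, *Die Konstruktion geodätischer Felder im Grossen in der Variationsrechnung mehrfacher Integrale*, Akademie-Verlag, Berlin, 1961.

[12] M. Korda and R. Rios-Zertuche, *The gap between a variational problem and its occupation measure relaxation*, arXiv:2205.14132.

[13] A. Laptev and T. Weidl, *Hardy inequalities for magnetic Dirichlet forms*, Oper. Theory Adv. Appl. 108 (1999), 299–305.

[14] V. G. Maz'ya and I. E. Verbitsky, *The Schrödinger operator on the energy space: boundedness and compactness criteria*, Acta Math. 188 (2002), 263–302.

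[15] J. Simons, *Minimal varieties in Riemannian manifolds*, Ann. of Math. 88 (1968), 62–105.

[16] C.-J. Tsai and M.-T. Wang, *A strong stability condition on minimal submanifolds and its implications*, J. Reine Angew. Math. 764 (2020), 111–156.

[17] H. Weyl, *Geodesic fields in the calculus of variation for multiple integrals*, Ann. of Math. 36 (1935), 607–629.

[18] V. Zeidan, *A modified Hamilton–Jacobi approach in the generalized problem of Bolza*, Appl. Math. Optim. 11 (1984), 97–109.
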